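# Finite-State Optimality for Restless Bandits with Imperfect Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider restless bandits whose arms are positively correlated two-state Markov chains, seen through an error-prone detector. Whittle's relaxation reduces the system to a single arm with a subsidy for passivity. The reachable beliefs of this arm form an infinite set, which existing methods truncate or discretize. We ask whether the problem nevertheless has an exact finite solution. For every arm there are uncountably many subsidies at which it does not. We prove that this never happens when the data are rational, or more generally algebraic. For such data and every discount factor, the value function has finitely many linear pieces, a finite-state policy is optimal, and a terminating algorithm computes both exactly. For an arm with rational parameters, the Whittle index of a belief is rational if and only if the belief is rational. The proof combines a determinant identity for threshold policies with a linear independence theorem for sums of noncommuting matrix products along Sturmian words.

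## 1 Introduction

In a multi-armed bandit problem, a player repeatedly chooses which of several Markov processes (arms) to activate. Gittins (1979) showed that an index policy is optimal when one arm is played at a time and the others are frozen. Whittle (1988) extended the index to *restless* arms by paying a subsidy $m$ for passivity, which decouples the arms. Both his index and his performance bound come from the resulting single-arm problem.

When states are hidden, the single-arm problem is a partially observable Markov decision process (POMDP). Its finite-horizon value functions are piecewise linear, but their limit need not be. Sondik (1978) identified the *finitely transient* policies, whose values are piecewise linear, and used them as approximations. No general exact method exists, since comparing the value of a discounted POMDP with a given rational number is undecidable (Madani et al., 2003).

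In this paper we study the model of Liu, Weber and Zhang (2024), in which a good state is missed with probability $\epsilon$. For $\epsilon=0$, Liu and Zhao (2010) solved the single-arm problem in closed form. For $\epsilon>0$, Liu, Weber and Zhang obtain an infinite chain of linear equations, which they close approximately after four steps. They also raise the difficulty of replacing the arm by a finite-state one through discretization. This suggests the following question.

> *Does the infinite-horizon single-arm problem have an exact finite-state solution?*

For positively correlated arms, the answer depends on the arithmetic of the data. It is negative for uncountably many subsidies (Theorem 3). It is positive whenever the parameters and the subsidy are algebraic (Theorem 2). Every rational instance can therefore be solved exactly, and the Whittle index of a rational arm is a bijection between rational beliefs and rational subsidies in its range (Theorem 4).

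The closest work on the model is Niño-Mora (2026). He decomposes threshold policies at the times of success, evaluates the resulting series numerically, and organizes the action sequences by Christoffel and Sturmian words. This use of words goes back to Dance and Silander (2019) for Kalman filter bandits. We use both ideas. In those works aperiodic Sturmian policies are a case to be accommodated, whereas we prove that algebraic data never produce them. Liu, Weber and Zhang prove threshold optimality under a bound on the discount factor. We include a short argument without that bound, so that our theorems cover the whole range.

On the arithmetic side, Laurent and Nogueira (2018) showed that an *affine* contracted rotation with algebraic parameters has a rational rotation number. Their proof uses the transcendence of Hecke–Mahler values (Loxton and van der Poorten, 1977), later extended by Bugeaud and Laurent (2023) and Luca et al. (2023). Allouche et al. (2001) proved that Sturmian continued fractions are transcendental. Our problem differs in two ways. The updates are noncommuting matrices with arbitrary algebraic entries and arbitrarily weak contraction. More importantly, the threshold is not part of the data: it is selected by optimization. Showing that Sturmian thresholds are transcendental is therefore not enough, and we must show the same for the *subsidies that make them optimal*. The question is analogous to the finiteness problem for the joint spectral radius of rational matrices (Bousch and Mairesse, 2002; Jungers and Blondel, 2008).

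Sec. 2 gives the model and the main results. Sec. 3 treats the Whittle index and the exact algorithm. Sec. 4 proves the linear independence theorem, and Sec. 5 concludes.

## 2 Main Results

Consider one arm with states $0$ (bad) and $1$ (good) and transition matrix $P=(p_{ij})$. Activating it in state $1$ yields an acknowledgement (ACK) and a unit reward with probability $1-\epsilon$. In all other cases activation yields neither. Passivity yields the subsidy $m$ and no observation. Rewards are discounted by $\beta$. Throughout,
$$0<p_{01}<p_{11}<1,\qquad 0<\epsilon<1,\qquad 0<\beta<1,\qquad \lambda:=p_{11}-p_{01}.$$

### 2.1 System Model and Action Words

Let $\omega$ be the probability of state $1$. Put $\mathcal T(\omega)=p_{01}+\lambda\omega$ and $\phi(\omega)=\epsilon\omega/(1-\omega+\epsilon\omega)$. The value function $V$ is the unique bounded solution of
$$V(\omega)=\max\Big\{m+\beta V(\mathcal T\omega),\ (1-\epsilon)\omega\big(1+\beta V(p_{11})\big)+\beta\big(1-(1-\epsilon)\omega\big)V(\mathcal T\phi\omega)\Big\}.\tag{1}$$
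Always activating is optimal if $m\le0$, and never activating is optimal if $m\ge1-\epsilon$. In both cases $V$ is affine. We assume $0<m<1-\epsilon$ from now on.

Write $\pi(\omega)=(1-\omega,\omega)$. Set $U(\pi(\omega))=V(\omega)-m/(1-\beta)$, and extend $U$ homogeneously to nonnegative row vectors. Then (1) becomes
$$U(x)=\max\{U(xM_0),\ xr+U(xM_1)\},\tag{2}$$
where, with $U_*=U(\pi(p_{11}))$,
$$M_0=\beta P,\qquad M_1=\beta\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix}P,\qquad r=\begin{pmatrix}r_0\\ r_1\end{pmatrix}=\begin{pmatrix}-m\\ (1-\epsilon)(1+\beta U_*)-m\end{pmatrix}.\tag{3}$$

A word $w=w_1w_2\cdots$ over $\{0,1\}$ lists the actions taken until the first ACK, with $1$ for active. Let $\sigma$ denote the shift, and put
$$M_w=M_{w_1}\cdots M_{w_n}\quad(|w|=n),\qquad S_w=\sum_{j\ge0:\ w_{j+1}=1}M_{w_1\cdots w_j}.$$
Iterating (2) gives $U(x)=\max_w xS_wr$, where the maximum is over infinite words.

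Let $G_w=\pi(p_{11})S_w\binom11$ and $H_w=(1-\epsilon)\pi(p_{11})S_w\binom01$. The latter is a discounted ACK probability, so $H_w\le1$. By (3),
$$U_*=\max_w\frac{H_w-mG_w}{1-\beta H_w},\tag{4}$$
and the maximum is attained by every word that is optimal at $p_{11}$. The commutator $\Theta=M_{01}-M_{10}$ satisfies
$$\det\Theta=\beta^4\lambda\, p_{01}p_{10}(1-\epsilon)^2>0.\tag{5}$$

We use the following standard consequences of Birkhoff's contraction theorem for products of two given positive matrices. The entries of a product are comparable, uniformly in the word. Its determinant divided by its squared norm decays exponentially in the length. Along an infinite word $w$, the columns of the partial products converge in direction to a positive vector $\xi_w$.

For a finite word $w$, define the belief $\omega\cdot w$ by $\pi(\omega\cdot w)\propto\pi(\omega)M_w$. If $w$ is nonempty, this map is strictly increasing and moves every belief towards its unique fixed point $y_w$. We have $y_1<y_0$.

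In the odds $o=\omega/(1-\omega)$, the letters $0$ and $1$ act by $\tau(o)$ and $\tau(\epsilon o)$, where $\tau(o)=(p_{01}+p_{11}o)/(p_{00}+p_{10}o)$. Clearly
$$\tau(\epsilon o)>\epsilon\,\tau(o),\qquad\text{and hence}\qquad \omega\cdot01<\omega\cdot10.\tag{6}$$

### 2.2 The Threshold Policy and Its Words

**Lemma 1.** *There is $z=z(m)\in(0,1)$ such that activation is strictly optimal above $z$ and passivity is strictly optimal below $z$. The function $V$ is not differentiable at $z$.*

*Proof.* Keep $r$ fixed and iterate (2) from $U_0=0$. Each $U_n$ is a maximum of finitely many linear forms in $x=(x_0,x_1)$. Its partial derivatives are step functions of $o=x_1/x_0$, which we take right-continuous. By convexity, $d_n=\partial_0U_n$ is nonincreasing in $o$ and $\partial_1U_n$ is nondecreasing. We prove by induction that
$$d_n(\epsilon o)-d_n(o)\le m.\tag{7}$$

The $x_0$-derivative of $U_n(xM_0)$ is $\tilde d_n(o)=\beta\,(p_{00}\partial_0U_n+p_{01}\partial_1U_n)(\tau(o))$. By monotonicity, (6) and (7),
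$$\tilde d_n(\epsilon o)-\tilde d_n(o)\le\beta\big[d_n(\epsilon\tau(o))-d_n(\tau(o))\big]\le\beta m.$$
The active branch has $x_0$-derivative $-m+\tilde d_n(\epsilon o)$. So the advantage of activation has $x_0$-derivative at most $-(1-\beta)m$, and the active set is an upper interval of odds.

If $o$ and $\epsilon o$ receive the same action, the left side of (7) for $n+1$ is at most $\beta m$. Otherwise $o$ is active and $\epsilon o$ is passive, and it equals $m$. This completes the induction.

Let $\Delta(\omega)$ be the advantage of activation in (1). Letting $n\to\infty$, we find that
$$\frac{\Delta(\omega)}{\omega}+(1-\beta)m\,\frac{1-\omega}{\omega}$$
is nondecreasing. Since $\Delta(0)=-m<0<1-\epsilon-m=\Delta(1)$, the function $\Delta$ has a unique zero $z$, and its one-sided derivatives there are positive. If $V$ were differentiable at $z$, both convex branches of (1) would have derivative $V'(z)$ there, a contradiction. ∎

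Call a word $w$ *admissible at* $\omega$ if $\omega\cdot w_1\cdots w_j$ is at least $z$ whenever $w_{j+1}=1$, and at most $z$ whenever $w_{j+1}=0$. The optimal words are exactly the admissible infinite words.

A set of words closed under taking factors is *balanced* if the numbers of $1$s in any two members of equal length differ by at most one. This fails if and only if the set contains both $0w0$ and $1w1$ for some $w$. In an infinite balanced set, the frequency of $1$s in long words has a limit, called the *slope*. An infinite word is *Sturmian* if its factors are balanced with irrational slope. See Lothaire (2002, Sec. 2.1) for these facts.

Let $\mathcal W_n$ be the set of words $e^iw$, where $e\in\{0,1\}$, $0\le i\le n$, and $w$ is balanced and periodic with period at most $n$. This set is finite and closed under $\sigma$.

The next lemma is a form of the usual renormalization for maps with a gap (cf. Dance and Silander, 2019). It concerns an arbitrary threshold $z$.

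**Lemma 2.** *Every $z\in(0,1)$ is of exactly one of the following two types.*

*(P) For some $n$, every belief has an admissible word in $\mathcal W_n$.*

*(A) We have $y_1<z<y_0$, and every admissible orbit enters $J_0=[z\cdot1,\,z\cdot0]$ and stays there. The finite words admissible at points of $J_0$ form a balanced set of irrational slope. There is a Sturmian word $c$ such that $01c$ and $10c$ are admissible at $z$, and*
$$\pi(z)\,\Theta\,\xi_c=0.\tag{8}$$

*Uncountably many $z$ are of type (A).*

*Proof.* The types exclude each other, since an eventually periodic word has a rational frequency of $1$s.

If $z\le y_1$, then $1^\infty$ is admissible on $[z,1]$, and a bounded run of $0$s takes any other belief there. So (P) holds, and the case $z\ge y_0$ is symmetric.

Let $y_1<z<y_0$. A bounded run of one letter takes any belief into $J_0$, and admissible letters preserve $J_0$. If $0$ is admissible at $\omega\in J_0$ and $1$ is admissible at $\omega'\in J_0$, then
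$$\omega\cdot0\ge z\cdot10>z\cdot01\ge\omega'\cdot1.$$
Thus $\omega\cdot0w>\omega'\cdot1w$ for every $w$. Hence $0w0$ and $1w1$ cannot both be admissible in $J_0$, which proves balance.

Starting from $(u,v)=(0,1)$, we construct pairs of words with these properties:

- $y_v<z<y_u$;
- $uv=01p$ and $vu=10p$ for some word $p$;
- $u$ is admissible on $[z\cdot v,z]$, and $v$ is admissible on $[z,z\cdot u]$.

Put $J=[z\cdot v,z\cdot u]$. By (6), $y_v<y_{uv}<y_{vu}<y_u$. We make one of the *moves*
$$(u,v)\to(uv,v)\ \text{ if } z<y_{uv},\qquad (u,v)\to(u,vu)\ \text{ if } z>y_{vu},\tag{9}$$
and we stop if neither applies.

In the first case $z<z\cdot uv<z\cdot vu$, so $u$ maps the left part of $J$ into the right part. The three properties persist, with $p$ replaced by $pv$. Since $10pv=v01p$, the old word $p$ is both a prefix and a suffix of the new one. The new interval is $[z\cdot v,z\cdot uv]$, and $v$ maps the rest of $J$ into it. The second case is symmetric.

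Suppose the construction stops. Then $z\cdot uv\le z\le z\cdot vu$, so $(uv)^\infty$ or $(vu)^\infty$ is admissible at each point of the last interval. Now undo the moves one at a time. When a move of the first kind is undone, each added point acquires an admissible word by prefixing $v$. Both blocks $uv$ and $v$ end in $v$, so the result is again a shift of the same periodic word, starting at a block boundary. The same holds for the second kind. Thus every point of $J_0$ admits a shift of one periodic balanced word, and (P) holds.

Suppose the construction continues forever, producing $u_k,v_k,p_k$. Since $y_{uv^i}\to y_v$ and $y_{vu^i}\to y_u$, both moves occur infinitely often. The frequencies of $1$s in $u_k$ and $v_k$ then follow a path in the Farey tree with infinitely many turns, so the slope is irrational. The words $p_k$ converge to a Sturmian word $c$, with $u_k\to01c$ and $v_k\to10c$. Both limits are admissible at $z$.

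For large $j$, both $u_j$ and $v_j$ end in $p_k$. So the interval $[0,1]\cdot p_k$ contains $y_{u_j}$ and $y_{v_j}$, and hence $z$. It follows that $M_{p_k}$, suitably normalized, tends to $\xi_c\pi(z)$. The matrix $\Theta M_{p_k}=M_{u_kv_k}-M_{v_ku_k}$ has trace zero, which gives (8).

Finally, take any sequence of moves in which both kinds occur infinitely often. It gives nested intervals $(y_v,y_u)$ whose two endpoints each move strictly inward infinitely often. Their intersection is nonempty and consists of points of type (A). Different sequences give disjoint intersections. ∎

The proof provides two words $w^0,w^1$ admissible at $z$, beginning with $0$ and $1$ respectively. Put
$$\Lambda=S_{w^1}-S_{w^0}.$$
Indifference at the optimal threshold reads
$$\pi(z)\Lambda r=0.\tag{10}$$
In type (A),
$$\Lambda=S_{10c}-S_{01c}=I-M_0-\Theta S_c.\tag{11}$$
Although $S_c$ is an aperiodic series, the determinant of $\Lambda$ does not depend on $c$.

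**Lemma 3.** *The matrix $\Lambda$ is invertible. In type (A), $\det\Lambda=(1-\beta)(1-\beta\lambda)$.*

*Proof.* If $z\ge y_0$, the two words are $0^\infty$ and $10^\infty$, so $\Lambda=I$. If $z\le y_1$, they are $01^\infty$ and $1^\infty$, so $\Lambda=(I-M_0)(I-M_1)^{-1}$.

Otherwise consider the $4\times4$ matrix
$$\Gamma(u,v)=\begin{pmatrix}I-M_u&S_u\\ I-M_v&S_v\end{pmatrix}.$$
We have $(I-M_{uv},\,S_{uv})=(I-M_u,\,S_u)+M_u(I-M_v,\,S_v)$, and similarly for $vu$. Each move is therefore an elementary block row operation, and
$$\det\Gamma(u,v)=\det\Gamma(0,1)=\det(I-M_0)=(1-\beta)(1-\beta\lambda).$$
In type (A), both $M_{u_k}$ and $M_{v_k}$ tend to zero, so $\det\Gamma(u_k,v_k)\to\det\Lambda$.

If the construction stops at $(u,v)$, then $w^0=uw^1$ and $w^1=vw^0$. Any $y$ with $\Lambda y=0$ then gives the vector $(S_{w^0}y,\,-y)$ in the kernel of $\Gamma(u,v)$. Hence $y=0$. ∎

### 2.3 Finite-State Optimality

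The arithmetic input is the following theorem, proved in Sec. 4.

**Theorem 1.** *Let $A_0,A_1$ be $2\times2$ matrices with positive algebraic entries and positive determinants. Assume that both have norm less than $1$ in a common operator norm, and that $\det(A_0A_1-A_1A_0)>0$. Let $w$ be any Sturmian word, and form $S_w$ and $\xi_w$ from $A_0,A_1$. If $q$ and $r$ are vectors with algebraic entries and $S_wr-q$ is a multiple of $\xi_w$, then $q=r=0$.*

Equivalently, if $x$ is a nonzero row vector with $x\xi_w=0$, the four entries of $x$ and $xS_w$ are linearly independent over $\overline{\mathbb Q}$. The case $r=0$ says that the direction of $\xi_w$ is transcendental. By (5), the theorem applies to $(M_0,M_1)$ and to the transposed pair.

A *finite-state policy* is a deterministic finite automaton that outputs actions and reads ACKs. Its initial state may depend on the initial belief.

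**Theorem 2.** *Suppose that $p_{01},p_{11},\epsilon,\beta,m$ lie in a real number field $K$. Then $z(m)$ is of type (P) and belongs to $K$. The value function $V$ is the maximum of finitely many affine functions with coefficients in $K$, and a finite-state policy is optimal for all initial beliefs.*

*Proof.* Suppose that $z$ is of type (A).

*Step 1: the word at $p_{11}$.* The orbit of $p_{11}$ enters $J_0$ at an algebraic point $x=p_{11}\cdot w'$. Every point of $J_0$ outside the gap $(z\cdot01,\,z\cdot10)$ is the image of a point of $J_0$ under an admissible letter. Follow such preimages backwards from $x$.

Suppose this continues forever, with letters $s_1,s_2,\ldots$. Then $s=s_1s_2\cdots$ is Sturmian, and $x\in[0,1]\cdot s_n\cdots s_1$ for every $n$. So $\pi(x)^{\mathsf T}$ is the limiting direction of $M_{s_1}^{\mathsf T}\cdots M_{s_n}^{\mathsf T}$, contrary to Theorem 1.

Hence $x=y\cdot p$, with $y$ in the gap and $p$ admissible at $y$. Since $c$ is admissible at both ends of the gap, it is the only infinite word admissible inside the gap. So $p$ is a prefix of $c$, and $w'\sigma^{|p|}c$ is optimal at $p_{11}$. Therefore
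$$U_*=\pi(p_{11})\big[S_{w'}+M_{w'}M_p^{-1}(S_c-S_p)\big]r.$$

*Step 2: eliminating $r$.* By (3), we also have
$$U_*=\frac1\beta\Big(\frac{r_1-r_0}{1-\epsilon}+\frac{r_0}{m}\Big).$$
This linear form in $r$ has algebraic coefficients because $m$ is algebraic. Equate the two expressions for $U_*$, and substitute $S_c=\Theta^{-1}(I-M_0-\Lambda)$ from (11). This gives
$$(\ell+\ell'\Lambda)r=0,\qquad \ell'=-\pi(p_{11})M_{w'}M_p^{-1}\Theta^{-1}\neq0,$$
with algebraic row vectors $\ell$ and $\ell'$.

By (10), both $\pi(z)$ and $\ell\Lambda^{-1}+\ell'$ annihilate the nonzero vector $\Lambda r$. With $E=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, this means that $\pi(z)E(\ell\Lambda^{-1}+\ell')^{\mathsf T}=0$. Since $E\Lambda^{-\mathsf T}=\Lambda E/\det\Lambda$, we obtain
$$\pi(z)(\Lambda r'+q')=0,\qquad r'=\frac{E\ell^{\mathsf T}}{\det\Lambda},\qquad q'=E\ell'^{\mathsf T}\ne0.$$
By Lemma 3, the vector $r'$ is algebraic.

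*Step 3: the contradiction.* By (11), the last relation can be written as
$$\pi(z)\Theta\,(S_cr'-q)=0,\qquad q=\Theta^{-1}\big((I-M_0)r'+q'\big).$$
By (8), $S_cr'-q$ is a multiple of $\xi_c$. Theorem 1 gives $r'=q=0$, and so $q'=0$. This contradiction shows that $z$ is of type (P).

Thus $U(x)=\max_{w\in\mathcal W_n}xS_wr$ for some $n$. For an eventually periodic word, $S_w$ is a geometric series with entries in $K$. By (4), $r\in K^2$. By Lemma 1, $z$ is the intersection point of two distinct pieces, so $z\in K$.

Finally, take $\mathcal W_n$ as the set of automaton states, and start at a word admissible for the initial belief. In state $w$, play $w_1$. After an ACK, move to a word admissible at $p_{11}$. Otherwise move to $\sigma w$. This policy always takes an optimal action. ∎

The hypothesis on $m$ cannot be dropped.

**Theorem 3.** *For any real $p_{01},p_{11},\epsilon,\beta$ as above, there are uncountably many $m$ for which $V$ has infinitely many points of nondifferentiability and no finite-state policy is optimal from any initial belief.*

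*Proof.* The advantage $\Delta$ is jointly continuous in $(\omega,m)$. It equals $(1-\epsilon)\omega$ at $m=0$ and $(1-\epsilon)(\omega-1)$ at $m=1-\epsilon$. Its unique zero $z(m)$ is therefore continuous on $[0,1-\epsilon]$ and takes every value in $[0,1]$. By Lemma 2, $z(m)$ is of type (A) for uncountably many $m$. Fix such an $m$.

Every finite history without an ACK has positive probability. So the action word of an optimal policy is admissible, and cannot be eventually periodic. The action word of a finite-state policy is eventually periodic.

Let $Z$ be the set of kinks of $V$. It contains $z$. If the letter $e$ is admissible at $\omega\in(0,1)$ and $\omega\cdot e\in Z$, then $\omega\in Z$, because $V$ touches from above a convex branch with a kink at $\omega$. If $Z$ were finite, each component of $(0,1)\setminus Z$ would thus have a single action and would be mapped into another component. This would give an eventually periodic admissible word, which is impossible. ∎

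## 3 The Exact Index and Policy

### 3.1 The Exact Whittle Index

The Whittle index $W(\omega)$ is the least subsidy at which passivity is optimal at $\omega$.

**Theorem 4.** *Let $K$ be a real number field containing $p_{01},p_{11},\epsilon,\beta$. Then $W$ maps $K\cap[0,1]$ bijectively onto $K\cap[0,1-\epsilon]$. In particular, for an arm with rational parameters, $W(\omega)$ is rational if and only if $\omega$ is rational, and transcendental if and only if $\omega$ is transcendental.*

*Proof.* Fix $z\in(0,1)$ and any $m$ with $z(m)=z$. Let $w$ be admissible at $p_{11}$. Put $G'=\pi(z)\Lambda\binom11$ and $H'=(1-\epsilon)\pi(z)\Lambda\binom01$. Substituting (3) and (4) into (10) gives
$$m\,\big[(1-\beta H_w)G'+\beta G_wH'\big]=H'.\tag{12}$$
If the bracket vanished, we would have $H'=0$ and then $G'=0$, contrary to Lemma 3. The coefficients in (12) depend on $m$ only through $z$, so $z$ determines $m$. The continuous map $m\mapsto z(m)$ is therefore strictly increasing, and $W$ is its inverse.

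If $m\in K$, then $z\in K$ by Theorem 2. Conversely, let $z\in K$. In type (A), (8) would make the direction of $\xi_c$ algebraic, contrary to Theorem 1. So $z$ is of type (P), the words in (12) can be taken eventually periodic, and $m\in K$. The endpoints are immediate. ∎

For an algebraic belief $z$, the moves (9) therefore stop. Equation (12) then gives $W(z)$ with no truncation error.

### 3.2 Algorithm

When the subsidy is given and the threshold is unknown, we use the following procedure.

**Algorithm 1** (exact single-arm solution). For $n=1,2,\ldots$:

1. Compute $S_w$ for every $w\in\mathcal W_n$.
2. Compute the maximum in (4) over $\mathcal W_n$, and use it as $U_*$ in (3) to define $r$.
3. Put $U^{(n)}(x)=\max_{w\in\mathcal W_n}xS_wr$.
4. If $U^{(n)}$ satisfies (2), return $V(\omega)=U^{(n)}(\pi(\omega))+m/(1-\beta)$ and the automaton on $\mathcal W_n$.

**Corollary 1.** *For algebraic data, Algorithm 1 terminates and returns the exact value function and an optimal policy. In particular, for rational data and rational $\omega$ and $\gamma$, it is decidable whether $V(\omega)$ is less than, equal to or greater than $\gamma$.*

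*Proof.* Step 4 compares two maxima of finitely many linear forms over $K$, which can be done exactly. Step 2 ensures that $U^{(n)}(\pi(p_{11}))$ equals the value used for $U_*$. So a function that passes the test solves (1), and its maximizing words are optimal. By Theorem 2, the test is passed for all large $n$. ∎

Periodic balanced words are codings of rational rotations, so $|\mathcal W_n|=O(n^4)$. For rational data, the running time is thus polynomial in the input length and the final value of $n$.

No single $n$ serves all rational subsidies, even for a fixed rational arm. Every finite sequence of moves ends on a nondegenerate interval $[y_{uv},y_{vu}]$ of thresholds. For a rational $z$ in this interval, the subsidy $W(z)$ is rational and the optimal words have a slope with denominator $|uv|$.

## 4 Linear Independence for Sturmian Products

We now prove Theorem 1. Assume that $S_wr-q$ is a multiple of $\xi_w$ and that $(q,r)\ne0$. Let $K$ be a number field containing the entries of $A_0,A_1,q,r$.

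The plan follows Mahler's method. We transport the relation to every scale of $w$, lift it to a relation between power series, and show that the series admit none. The passage to a limiting word follows Loxton and van der Poorten (1977). The lifting step is modelled on the principle behind the theorems of Nishioka and Philippon, as presented by Adamczewski and Faverjon (2023).

Heights are absolute and logarithmic. We use Liouville's inequality in this form: a nonzero algebraic number $x$ of degree at most $D$ and height at most $H$ satisfies $\big|\log|x|\big|\le DH$.

### 4.1 Renormalization and a Normal Form

Sturmian words are exactly the irrational mechanical words (Lothaire, 2002, Theorem 2.1.13). That is, there are an irrational $\theta\in(0,1)$ and $\rho_0\in[\theta-1,\theta]$ such that the numbers $\rho_j=\rho_0+j\theta-(w_1+\cdots+w_j)$ satisfy
$$\rho_j\ge0\ \text{ if } w_{j+1}=1,\qquad \rho_j\le0\ \text{ if } w_{j+1}=0.\tag{13}$$
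The $\rho_j$ are distinct and dense in $[\theta-1,\theta]$.

If $\theta>1/2$, delete the first letter when it is $1$. The rest splits into blocks $01$ and $1$, with $\rho_j\in[\theta-1,2\theta-1]$ at block boundaries. After rescaling, the word of blocks again satisfies (13), with $\theta/(1-\theta)$ decreased by one. The case $\theta<1/2$ is symmetric.

Iterating, we obtain pairs $(u_k,v_k)$ related by moves of the two forms in (9). The lengths of the runs of equal moves are the partial quotients of $\theta/(1-\theta)$. Put $n_k=|u_k|+|v_k|$. Then $w$ consists of a prefix $p$ of length at most $n_k$, followed by a Sturmian word $w^{(k)}$ in the blocks $u_k,v_k$.

Let $g,h$ denote the two blocks, in either order. The quantity
$$\kappa=\frac{\det(A_gA_h-A_hA_g)}{\det A_g\,\det A_h}>0$$
is unchanged by the moves. In particular, $A_g$ and $A_h$ have no common eigenvector.

Let $e_+$ be the Perron vector of $A_h$. Scale the other eigenvector $e_-$ so that $A_ge_+=s(e_-+e_+)$. Pairing with the left Perron vector of $A_h$ shows that $s$ is positive and comparable to $\|A_g\|$. In the basis $(e_-,e_+)$,
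$$A_h=t\begin{pmatrix}b&0\\0&1\end{pmatrix},\qquad A_g=s\begin{pmatrix}a&1\\ \eta a&1\end{pmatrix},\qquad \eta=\frac{\kappa b}{(1-b)^2+\kappa b}.\tag{14}$$
Indeed, if the lower left entry of $A_g$ is $s\zeta$, then $\kappa=\zeta(1-b)^2/(b(a-\zeta))$, which gives $\zeta=\eta a$.

We have $b=\det A_h/t^2$ and $a(1-\eta)=\det A_g/s^2$. Hence, for some $\gamma>0$ and all large $k$,
$$0<a,s\le e^{-\gamma|g|},\qquad 0<b,t\le e^{-\gamma|h|}.\tag{15}$$

Let $g$ and $h$ also denote the projective maps
$$h(x)=bx,\qquad g(x)=\frac{1+ax}{1+\eta ax}=1+ax\,\frac{1-\eta}{1+\eta ax}.\tag{16}$$
For an infinite word $w$ over $\{g,h\}$, put
$$\Phi_w=\lim_n w_1\circ\cdots\circ w_n(0),\qquad \Psi_w=(1,-\Phi_w)S_w,$$
where $S_w$ is formed from (14) with $g$ in the role of the letter $1$. In the basis $(e_-,e_+)$ we have $\xi_w\propto(\Phi_w,1)^{\mathsf T}$. For large $k$, we have $\Phi_w\in[1,2]$ whenever $w_1=g$.

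Direct calculation gives
$$(1,-\Phi_{hw})A_h=tb\,(1,-\Phi_w),\qquad (1,-\Phi_{gw})A_g=sa(1-\eta\Phi_{gw})\,(1,-\Phi_w).$$
If $g_j$ is the number of $g$s in $w_1\cdots w_j$, it follows that
$$\Psi_w=\sum_{j:\,w_{j+1}=g}(sa)^{g_j}(tb)^{j-g_j}\prod_{i\le j:\,w_i=g}\big(1-\eta\Phi_{\sigma^{i-1}w}\big)\ \big(1,\,-\Phi_{\sigma^jw}\big).\tag{17}$$

Equations (16) and (17) also define $\Phi_w$ and the two entries of $\Psi_w$ as power series over $K$ in independent variables $a,b,s,t$. On a small fixed polydisc, $g$ and $h$ contract the disc $|x|\le2$ into itself. So these series converge there and are bounded uniformly in $w$. Their terms of degree less than $j$ depend only on the first $j$ letters of $w$.

We now transport the assumed relation. Let $\alpha_0(y)=A_0y$ and $\alpha_1(y)=r+A_1y$, so that $S_wr=\lim_n\alpha_{w_1}\circ\cdots\circ\alpha_{w_n}(0)$. Write $\alpha_g,\alpha_h,\alpha_p$ for the corresponding compositions, and let $y_*$ be the fixed point of $\alpha_h$. Put
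$$r^{(k)}=\alpha_g(y_*)-y_*,\qquad q^{(k)}=\alpha_p^{-1}(q)-y_*.$$
In the basis $(e_-,e_+)$, the relation becomes
$$\Psi_{w^{(k)}}\,r^{(k)}=\big(1,-\Phi_{w^{(k)}}\big)\,q^{(k)}.\tag{18}$$
The numbers $a,b,s,t$ and the entries of $r^{(k)},q^{(k)}$ lie in an extension of $K$ of degree at most two. They have height $O(n_k)$.

Relation (18) is nontrivial. Indeed, if $r^{(k)}=0$, then $y_*$ is fixed by the group generated by $\alpha_g$ and $\alpha_h$, which contains $\alpha_0$ and $\alpha_1$. So $y_*=0$ and $r=0$, and then $q^{(k)}=A_p^{-1}q\neq0$.

**Lemma 4.** *The runs of equal moves have bounded length.*

*Proof.* Let a maximal run of length $L$ start at a large index $k$, and take $h$ to be the block that it leaves unchanged. Then $|h|\ge n_k/2$, and consecutive $g$s in $w^{(k)}$ are separated by at least $L$ letters $h$.

Consider a relation of the form (18) for a word $h^iw'$, where $w'$ begins with $g$. Suppose its coefficient vectors $\tilde r$ and $\tilde q=(\tilde q_1,\tilde q_2)^{\mathsf T}$ have height at most $Hn_k$. The relation reads
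$$(tb)^i\,\Psi_{w'}\tilde r=\tilde q_1-b^i\,\Phi_{w'}\,\tilde q_2.$$
If $i$ exceeds a constant depending on $H$ but not on $k$, then (15) and Liouville's inequality give $\tilde q_1=0$. Dividing by $b^i$ and using $\Phi_{w'}\ge1$ then gives $\tilde q_2=0$.

Deleting the prefix $h^i$ replaces $\tilde q$ by $A_h^{-i}\tilde q$. Since either $i$ is bounded or $\tilde q=0$, the height remains $O(n_k)$. Deleting a letter $g$ replaces $\tilde q$ by $A_g^{-1}(\tilde q-\tilde r)$, which also has height $O(n_k)$.

Apply these deletions to (18), up to and including the second $g$. If $L$ is large enough, the current vector $\tilde q$ vanishes after the first $g$ and again after the second. The latter vector is then $-A_g^{-1}r^{(k)}$, so $r^{(k)}=0$. Tracing back gives $q^{(k)}=0$, a contradiction. ∎

From now on we take $g=v_k$ and $h=u_k$.

### 4.2 Independence of the Power Series

**Lemma 5.** *Let $\Bbbk$ be an algebraically closed field. Give $X$ and $Y$ the weights $\theta-1$ and $\theta$, with $\theta$ irrational. Let $F_1,\ldots,F_l\in\Bbbk[[X,Y]]$ contain only monomials of weight at least $\mu$. Suppose that, for each $\delta>0$, every nontrivial $\Bbbk$-linear combination of them contains infinitely many monomials of weight less than $\mu+\delta$. Then $1,F_1,\ldots,F_l$ are linearly independent over the algebraic closure of $\Bbbk(X,Y)$.*

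*Proof.* Consider the ring of series that lie in $\Bbbk[[X^{1/e},Y^{1/e}]][1/(XY)]$ for some $e$ and whose weights are bounded below. Let $\nu$ be the infimum of the weights in a series. It is the limit, as $\delta\downarrow0$, of the monomial valuations $\min(\text{weight}+\delta\cdot\text{degree})$, so it is a valuation. Extend $\nu$ to an algebraic closure of the fraction field.

Distinct monomials have distinct weights. So the field generated by all fractional monomials has residue field $\Bbbk$ and a divisible value group. Neither grows under algebraic extension. Every nonzero algebraic function is therefore a constant times a fractional monomial, plus an element of larger valuation.

Suppose that $c_0=\sum_{i\ge1}c_iF_i$ is a nontrivial relation with algebraic functions $c_i$. Normalize it so that $\min_{i\ge1}\nu(c_i)=0$. Let $\gamma_i\in\Bbbk$ be the residues of these $c_i$, and put $F=\sum\gamma_iF_i$. Then $\nu(F-c_0)>\mu=\nu(F)$. Replacing $c_0$ by its leading monomial term preserves this inequality. But removing one term from $F$ leaves monomials with weights arbitrarily close to $\mu$, a contradiction. ∎

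**Lemma 6.** *For every Sturmian word $w$ over $\{g,h\}$, the series $1$, $\Phi_w$ and the two entries of $\Psi_w$ are linearly independent over the algebraic closure of $K(a,b,s,t)$.*

*Proof.* Use (13) with $g$ as the letter $1$.

We first show that $\Phi_w$ is transcendental over $K(a,b)$. Shifting $w$ changes $\Phi_w$ by a Möbius transformation over $K(a,b)$, so we may assume that no $\rho_j$ is zero. Give $a$ and $b$ the weights $\theta-1$ and $\theta$. Let $\mathfrak m_{ij}$ be the monomial obtained from $w_{i+1}\cdots w_j$ by replacing $g$ with $a$ and $h$ with $b$. Its weight is $\rho_j-\rho_i$. We claim that
$$w_{i+1}\circ\cdots\circ w_n(0)=\sum_{i\le j<n:\ w_{j+1}=g}\mathfrak m_{ij}E_{ij},\tag{19}$$
where each $E_{ij}$ is $1$ plus a series of monomials of positive weight.

Argue by downward induction on $i$. The step for $h$ is clear. For $g$, apply (16), with $x$ the series for the index $i+1$. Since $b$ divides $\eta$, each monomial of $\eta ax$ has weight at least $\theta+\rho_j-\rho_i$ for some $j$ with $\rho_j>0$. This is positive because $\rho_i\le\theta$. Hence $(1-\eta)/(1+\eta ax)$ is $1$ plus monomials of positive weight, which proves (19).

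Thus every monomial of $\Phi_w$ has weight greater than $-\rho_0$. Suppose that $\rho_j>0$ is smaller than all earlier positive values. Then $\mathfrak m_{0j}$ has coefficient $1$ in $\Phi_w$, because earlier terms of (19) have larger weight and later terms have larger degree. These record values tend to $0$. Lemma 5, with $\mu=-\rho_0$, shows that $\Phi_w$ is transcendental over $K(a,b)$, and hence over $K(a,b,s,t)$.

Next let $\Bbbk$ be an algebraic closure of the fraction field of $K[[a,b]]$, and regard the entries of $\Psi_w$ as elements of $\Bbbk[[s,t]]$. Give $s$ and $t$ the weights $\theta-1$ and $\theta$. The terms of (17) carry distinct monomials in $s,t$. Their weights $\rho_j-\rho_0$ are at least $-\rho_0$ and accumulate at $-\rho_0$.

In a combination $\Psi_w\binom{\gamma_1}{\gamma_2}$, the coefficient of the $j$th monomial is a nonzero multiple of $\gamma_1-\gamma_2\Phi_{\sigma^jw}$. The constant term of $\Phi_w$ determines $w_1$, and the maps (16) are injective, so the series $\Phi_w$ determines $w$. Since $w$ is aperiodic, the series $\Phi_{\sigma^jw}$ are pairwise distinct. So at most one coefficient vanishes in a nontrivial combination.

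By Lemma 5, $1$ and the entries of $\Psi_w$ are linearly independent over the algebraic closure of $\Bbbk(s,t)$. As $\Phi_w\in\Bbbk$, a relation among our four series can involve only $1$ and $\Phi_w$. This was excluded above. ∎

### 4.3 Lifting Linear Relations

We record exponential rates by Robinson's construction of asymptotic numbers. Fix a nonprincipal ultrafilter $\mathcal U$ on the indices $k$. For complex sequences with $|x_k|\le e^{O(n_k)}$, put
$$\operatorname{val}(x)=\lim_{\mathcal U}\frac{-\log|x_k|}{n_k}.$$
Modulo the sequences of infinite valuation, these form a valued field in which nonzero constants have valuation $0$. Let $\Omega$ be its completion.

Let $\mathcal F\subset\Omega$ be the subfield represented by sequences of algebraic numbers of bounded degree and height $O(n_k)$. By Liouville's inequality, such a sequence represents $0$ only if it vanishes for $\mathcal U$-almost all $k$. For the same reason, each $\chi\in\mathcal F^n$ has a constant $C$ such that
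$$\operatorname{val}Q(\chi)\le C\deg Q\qquad\text{whenever }Q\in K[X_1,\ldots,X_n]\text{ and }Q(\chi)\neq0.\tag{20}$$

**Lemma 7.** *Let $\chi_1,\ldots,\chi_n\in\mathcal F$ have positive valuations and be algebraically independent over $K$. If $F_1,\ldots,F_l\in K[[X_1,\ldots,X_n]]$ are linearly independent over the algebraic closure of $K(X_1,\ldots,X_n)$, then $F_1(\chi),\ldots,F_l(\chi)$ are linearly independent over $\mathcal F$.*

*Proof.* We first show that no nonzero series $F\in K[[X]]$ vanishes at $\chi$. Suppose one does, and let $\mathfrak n$ be the maximal ideal of $K[[X]]$. Fix an integer $L$ with $L\min_i\operatorname{val}\chi_i>C$.

The quotient $K[[X]]/(F,\mathfrak n^{LN})$ has dimension $O(N^{n-1})$, whereas the polynomials of degree at most $N$ have dimension of order $N^n$. For large $N$, some nonzero polynomial $Q$ of degree at most $N$ therefore lies in $(F,\mathfrak n^{LN})$. Then $\operatorname{val}Q(\chi)>CN$, so $Q(\chi)=0$ by (20). This contradicts algebraic independence.

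Now suppose that $\sum c_iF_i(\chi)=0$ with $c_i\in\mathcal F$, not all zero. Choose a transcendence basis $\chi'$ of $K(\chi,c)$ over $K(\chi)$. After multiplying by powers of $\chi_1$, its members have positive valuations. The first part, applied to $(\chi,\chi')$, shows that $\chi'$ remains algebraically independent over the fraction field $\mathcal E$ of $K[[\chi]]$.

Let $\mathcal A$ be the algebraic closure of $K(\chi)$ in an algebraic closure of $\Omega$. Then $\mathcal A(c)$ and $\mathcal A\mathcal E$ are free over $\mathcal A$. Free extensions of an algebraically closed field are linearly disjoint (Lang, 2002, Ch. VIII, §4). So the $F_i(\chi)$ are linearly dependent over $\mathcal A$. Since evaluation at $\chi$ is injective, this contradicts the hypothesis. ∎

### 4.4 Independence of the Four Parameters

To apply Lemma 7, we need the four sequences $a,b,s,t$ to be algebraically independent. Noncommutativity is essential here: for commuting matrices, the four eigenvalues can satisfy multiplicative relations at every scale.

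Let $x_1,x_2,x_3$ be the values of $\operatorname{tr}/\sqrt{\det}$ at $A_u,A_v,A_{uv}$, and let $d_1=\det A_u$ and $d_2=\det A_v$. By the Fricke identity, $(x_1,x_2,x_3)$ lies on the irreducible complex surface
$$\Sigma:\quad x_1^2+x_2^2+x_3^2-x_1x_2x_3=4-\kappa.$$
The pair $(u_k,v_k)$ thus gives a point $P_k\in\Sigma\times(\mathbb C^*)^2$. The two moves act on this variety by the automorphisms sending $(x_1,x_2,x_3;d_1,d_2)$ to
$$(x_3,\,x_2,\,x_2x_3-x_1;\ d_1d_2,\,d_2)\qquad\text{and}\qquad(x_1,\,x_3,\,x_1x_3-x_2;\ d_1,\,d_1d_2).$$

A composition $f$ that contains both moves acts on $(d_1,d_2)$ through a hyperbolic matrix of $\mathrm{SL}_2(\mathbb Z)$. We use the theorem that such an $f$ preserves no algebraic curve in $\Sigma$ (Cantat, 2009; Corollary 3.4 of the arXiv version). Applied to the powers of $f$, it shows that $f$ has no periodic curve in $\Sigma$.

**Lemma 8.** *The points $P_k$ are Zariski dense in $\Sigma\times(\mathbb C^*)^2$.*

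*Proof.* We first show that any infinite subset of the $P_k$ has dense projections to both factors. Take $\mathcal U$ to contain its set of indices. By Lemma 4, for each fixed $j$, both blocks at level $k-j$ have length comparable to $n_k$. So the sequences $x_1(P_{k-j})$ and $x_2(P_{k-j})$ have strictly negative valuations.

Traces of positive products are multiplicative up to bounded factors. Hence passing from $j$ to $j+1$ subtracts one of these two valuations from the other. This Euclidean algorithm never reaches zero, so $\operatorname{val}x_1/\operatorname{val}x_2$ is irrational. Distinct monomials in $x_1,x_2$ then have distinct valuations, and no nonzero polynomial in $x_1,x_2$ vanishes on the subset. The same argument applies to $d_1,d_2$.

Let $L$ exceed all run lengths. Take a component of maximal dimension of the Zariski closure of $\{P_k\}$, and sort the points $P_k$ on it by their next $L$ moves. One class is dense in the component, so the corresponding composition maps it onto another such component. Repeating this, we find a component $Y$ and a composition $f$, containing both moves, with $f(Y)=Y$. By the first part, $Y$ dominates both factors. It remains to exclude dimensions $3$ and $2$.

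Suppose that $\dim Y=3$. The generic fibre of $Y$ over $\Sigma$ is defined by a Laurent polynomial in $d_1,d_2$ over $\mathbb C(\Sigma)$. This polynomial is unique up to a unit and has at least two terms. The finite set of differences of its exponents is then invariant under a hyperbolic matrix, which is impossible.

Suppose that $\dim Y=2$. Let $\tilde Y\to\Sigma$ be the normalization of $\Sigma$ in the function field of $Y$. This map is finite, and $f$ lifts to an automorphism of $\tilde Y$ with no periodic curve.

Consider the curves along which $\tilde Y$ ramifies, or along which $d_1$ or $d_2$ has a zero or a pole. They form a finite $f$-invariant set, so there are none. Hence $d_1$ and $d_2$ are units on $\tilde Y$. By the Zariski–Nagata theorem on purity of the branch locus, $\tilde Y$ is étale over the smooth part of $\Sigma$.

The line
$$x_1=2,\qquad x_2-x_3=\sqrt{-\kappa}$$
lies in $\Sigma$, and it lies in the smooth part because $\kappa\ne0$. Being simply connected, it lifts to a copy of the affine line in $\tilde Y$. Units on the affine line are constant, so the dominant map $(d_1,d_2):\tilde Y\to(\mathbb C^*)^2$ contracts this curve. But a dominant map of surfaces contracts only finitely many curves, and $f$ permutes them. This gives a periodic curve, a contradiction. ∎

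*Proof of Theorem 1.* Enumerate the nonzero polynomials over $K$ in $x_1,x_2,d_1,d_2$. By Lemma 8, there are indices $k_1<k_2<\cdots$ such that none of the first $i$ polynomials vanishes at $P_{k_i}$. Take $\mathcal U$ to contain this set of indices. Then $x_1,x_2,d_1,d_2\in\mathcal F$ are algebraically independent over $K$.

By (14), they are algebraic over $K(a,b,s,t)$. So $a,b,s,t\in\mathcal F$ are algebraically independent as well. By (15) and Lemma 4, their valuations are positive.

Let $w^*$ be the letterwise limit of $w^{(k)}$ along $\mathcal U$. By Lemma 4, the slopes of the $w^{(k)}$ lie in a compact set of irrationals. The conditions (13) are closed, so $w^*$ is Sturmian.

For every $j$ and $\mathcal U$-almost all $k$, the series attached to $w^{(k)}$ and $w^*$ agree below degree $j$. By the uniform bound on the polydisc, their remainders are $O(\max(a,b,s,t)^j)$. Thus the numerical sequences $\Phi_{w^{(k)}}$ and $\Psi_{w^{(k)}}$ represent the elements $\Phi_{w^*}(a,b)$ and $\Psi_{w^*}(a,b,s,t)$ in $\Omega$.

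Equation (18) is now a nontrivial $\mathcal F$-linear relation among $1$, $\Phi_{w^*}$ and the two entries of $\Psi_{w^*}$. This contradicts Lemmas 6 and 7. ∎

## 5 Conclusion and Future Work

We have shown that a positively correlated arm with imperfect observations has an exact finite-state solution whenever its data are algebraic. Every arm also has uncountably many subsidies that require infinite memory. For an algebraic arm, all of these subsidies are transcendental.

Three questions remain.

First, our proof gives no bound on the final value of $n$ in Algorithm 1. A bound in terms of the input length would require a quantitative form of Theorem 1.

Second, we have not treated $p_{11}<p_{01}$ in general. In that case no arithmetic is needed whenever a threshold policy is optimal, for instance under the condition of Liu, Weber and Zhang (2024). Both belief maps are then decreasing contractions, so an action that is admissible twice in a row remains admissible forever. An alternation of actions either lasts forever or ends within a bounded time, so finitely many words suffice.

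Third, the proof uses the fact that an ACK resets the belief. It would be interesting to know which other observation models have finite-state solutions for all rational data.
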